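# A solvability trichotomy for the implicit hybrid steepest descent method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung's implicit algorithm for the split feasibility problem is an equation containing two projections onto the same set $C$. We determine when it defines a net. The answer depends on one explicit number $\Phi(t)$, computed from the parameters. If $\Phi(t)<1$, there is exactly one solution. If $\Phi(t)=1$, the solution set is closed and convex, and it is nonempty when $C$ is bounded. If $\Phi(t)>1$, every bounded closed subset of a Hilbert space, including the empty set, is isometric to the solution set for some consistent problem. In particular, the net exists for all small $t$ in every problem if and only if $\gamma\|A\|^2\le4$. Above this threshold, one consistent infinite-dimensional problem has no solution, nor arbitrarily accurate approximate solutions, at any small $t$. The threshold disappears when the inner projection is removed. For consistent problems and every $\gamma>0$, we also prove strong convergence of the solutions that exist and of a sufficiently relaxed explicit algorithm.

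**Keywords:** Split feasibility problem, hybrid steepest descent method, implicit algorithm, projection, fixed point set, variational inequality, minimum norm.

**2020 MSC:** 47J25, 47J20, 47H09, 47H10, 47H05.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

It is called consistent if $\Gamma\ne\emptyset$. Byrne's CQ algorithm [5] iterates the mapping $P_C[I-\gamma A^*(I-P_Q)A]$ with $0<\gamma<2/\|A\|^2$. For consistent problems it converges weakly [17].

To reach the minimum norm solution, Yao, Yang and Kang [19] used a second projection onto $C$ and studied the net

$$x_t=P_C[I-\gamma A^*(I-P_Q)A]P_C[(1-t)x_t]. \tag{1.2}$$

Jung [9] combined this scheme with Yamada's hybrid steepest descent method [18]:

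$$x_t=P_C[I-\gamma A^*(I-P_Q)A]P_C[t\sigma Vx_t+(I-t\mu F)x_t]. \tag{1.3}$$

Here $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $V$ is $l$-Lipschitzian, $0<\mu<2\eta/\kappa^2$, and $\sigma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. For a consistent problem and $0<\gamma<2/\|A\|^2$, he proved that $x_t$ converges strongly, as $t\to0$, to the solution of

$$x^*\in\Gamma,\qquad \langle(\mu F-\sigma V)x^*,x-x^*\rangle\ge0\quad\text{for all }x\in\Gamma. \tag{1.4}$$

In [9], the existence of $x_t$ comes from Banach's principle, and the resulting range of parameters is open to question in two ways. First, $\gamma<2/\|A\|^2$ is a stability condition for an iteration, whereas (1.3) is an equation. Second, the net is stated for $0<t<1/(\tau-\sigma l)$, but the contraction estimate applies only for $t\le1$. Take

$$H_1=H_2=C=\mathbb R,\quad Q=\{1\},\quad A=F=I,\quad \mu=\sigma=1,\quad Vx=-\tfrac45x,\quad \gamma=\tfrac32 .$$

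The stated interval is $(0,5)$, and at $t=5/3$ the equation reads $x=x+3/2$. This does not affect the limit theorem of [9], but it raises the following question.

> For which $\gamma$ and $t$ does (1.3) define a point $x_t$, and what can its solution set be for the other values?

The closest results that we know are the composition rules for conically averaged mappings of Giselsson and Moursi [8] and of Bartz, Dao and Phan [2]. They show that the CQ mapping is conically averaged when $\gamma\|A\|^2<4$. Unique solvability of (1.2) for these $\gamma$ and $0<t\le1$ can be deduced from this. The rules give sufficient conditions, and they do not describe the solutions when those conditions fail.

In this paper, we answer the question through an explicit function $\Phi$, given in (3.3). Equation (1.3) is a monotone variational inequality when $\Phi(t)\le1$. When $\Phi(t)>1$, its right-hand side can reproduce a relaxation of any Lipschitzian self-mapping of a Hilbert ball (Theorem 3.3). This happens for consistent problems with $C$ bounded, $Q$ a single point, and $F,V$ linear.

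We deduce a trichotomy for the solution set (Theorem 3.4) and construct one problem which fails at every $t$ with $\Phi(t)>1$ (Theorem 3.5). For small $t$, the dividing line is $\gamma\|A\|^2=4$, and the inner projection is responsible for it. Finally, we show that a relaxed explicit algorithm converges for consistent problems even when the net does not exist.

Our upper estimate uses the viewpoint of scaled relative graphs [13]. The construction of convex sets with prescribed projections uses the convex hull device of interpolation theory [15]. A related representation of nonexpansive interpolants by reflected proximal mappings appears in [11].

## 2. Preliminaries and lemmas

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. For $z\in K$,

$$z=P_Kx\iff\langle x-z,y-z\rangle\le0\quad\text{for all }y\in K. \tag{2.1}$$

If $K$ is the closed convex hull of a set, it suffices to test (2.1) on that set. Both $P_K$ and $I-P_K$ are firmly nonexpansive. In particular,

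$$\|P_Kx-P_Ky\|^2\le\langle x-y,P_Kx-P_Ky\rangle. \tag{2.2}$$

We use the following notation:

- $\operatorname{Fix}(T)$ is the fixed point set of $T$, and $[s]_+=\max\{s,0\}$;
- $\mathbb B$ is the closed unit ball of a real Hilbert space $E$;
- $E_{\mathbb C}=E+iE$ is the complexification of $E$, regarded as a real Hilbert space, and $\operatorname{Re}$ is its orthogonal projection onto $E$.

**Lemma 2.1** ([10, Chapter III]). *Let $T:K\to H$ be monotone and Lipschitzian. The set of $x\in K$ with $\langle Tx,y-x\rangle\ge0$ for all $y\in K$ is closed and convex. It is nonempty if $K$ is bounded, and it is a singleton if $T$ is strongly monotone.*

**Lemma 2.2** ([3]). *If $E=\ell^2$, there is a Lipschitzian mapping $R_0:\mathbb B\to\mathbb B$ with $\inf_{\xi\in\mathbb B}\|\xi-R_0\xi\|>0$.*

**Lemma 2.3** ([16]). *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nb_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

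For $\gamma>0$ and $A\neq0$, put $\beta=\gamma\|A\|^2$ and $f(x)=\frac\gamma2\|(I-P_Q)Ax\|^2$. The function $f$ is convex, and its gradient $\nabla f=\gamma A^*(I-P_Q)A$ is $\beta$-Lipschitzian. Put $U=I-\nabla f$. The next facts are standard.

**Lemma 2.4.** *We have $U=(1-\frac\beta2)I+\frac\beta2T$ with $T$ nonexpansive. Moreover, for $x,y\in H_1$ and $z\in A^{-1}Q$,*

$$\|\nabla f(y)\|^2\le2\beta f(y),\qquad \langle\nabla f(y),y-z\rangle\ge2f(y),\qquad f(x)\le2f(y)+\beta\|x-y\|^2 .$$

*Proof.* Firm nonexpansiveness of $I-P_Q$ gives
$$\|\nabla f(x)-\nabla f(y)\|^2\le\beta\langle\nabla f(x)-\nabla f(y),x-y\rangle,$$
so $T=I-\frac2\beta\nabla f$ is nonexpansive. The three inequalities follow, respectively, from $\|A^*\|=\|A\|$, from (2.1) for $Q$, and from nonexpansiveness of $I-P_Q$. □

The last lemma places an arbitrary Lipschitzian mapping inside a metric projection.

**Lemma 2.5.** *Let $D\subset E$ be nonempty and bounded, and let $0<\alpha<1$. Let $g:D\to E$ be $k$-Lipschitzian with $k^2<\alpha(1-\alpha)$. Then there are a bounded closed convex set $K\subset E\oplus E\oplus\mathbb R$ and a function $h:D\to\mathbb R$ such that*

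$$P_K(p,0,0)=(\alpha p,g(p),h(p)),\qquad p\in D.$$

*Proof.* The function $q(p)=\alpha(1-\alpha)\|p\|^2-\|g(p)\|^2$ is bounded and Lipschitzian on $D$. Choose $M$ so large that $h=\sqrt{M+q}$ is defined and has Lipschitz constant at most $\sqrt{\alpha(1-\alpha)-k^2}$. Put $y(p)=(\alpha p,g(p),h(p))$, and let $K$ be the closed convex hull of $y(D)$.

Apply $2\langle u,u'-u\rangle=\|u'\|^2-\|u\|^2-\|u'-u\|^2$ in each component. Since $h^2-q$ is constant, we obtain for $p,p'\in D$

$$\begin{aligned}
&2\langle(p,0,0)-y(p),\,y(p')-y(p)\rangle\\
&\qquad=\|g(p')-g(p)\|^2+|h(p')-h(p)|^2-\alpha(1-\alpha)\|p'-p\|^2\le0 .
\end{aligned}$$

The conclusion follows from (2.1). □

## 3. Iterative algorithms

The following assumptions hold from now on:

- $C$, $Q$ and $A\ne0$ are as in (1.1);
- $F:H_1\to H_1$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, where $0<\eta\le\kappa$;
- $V:C\to H_1$ is $l$-Lipschitzian, where $l\ge0$;
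- $0<\mu<2\eta/\kappa^2$, $\sigma>0$, and $\delta:=\tau-\sigma l>0$;
- $\gamma>0$ is arbitrary, and $\beta=\gamma\|A\|^2$.

The constants $\eta,\kappa,l$ need not be the best possible. On $C$, define

$$B=\mu F-\sigma V,\qquad G_t=UP_C(I-tB),\qquad W_t=P_CG_t. \tag{3.1}$$

The solution set of (1.3) is $\operatorname{Fix}(W_t)$. Since $I-\mu F$ is $(1-\tau)$-Lipschitzian, $I-B$ is $(1-\delta)$-Lipschitzian. Hence $B$ is $\delta$-strongly monotone and $2$-Lipschitzian.

We encode the constants in the compact set

$$\Sigma=\{\mu\zeta_1-\sigma\zeta_2:\ \zeta_1,\zeta_2\in\mathbb C,\ \operatorname{Re}\zeta_1\ge\eta,\ |\zeta_1|\le\kappa,\ |\zeta_2|\le l\}.$$

Every $\zeta\in\Sigma$ satisfies $|1-\zeta|\le1-\delta$. In particular, the point $\zeta_0:=\mu\eta-\sigma l$ of $\Sigma$ is positive. For $a=\cos\theta$ with $\theta\in[0,\pi]$, put

$$m(a)=\min_{\zeta\in\Sigma}\operatorname{Re}(e^{-i\theta}\zeta)=
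\begin{cases}\mu\big(\eta a-\sqrt{(\kappa^2-\eta^2)(1-a^2)}\big)-\sigma l,& a\ge-\eta/\kappa,\\ -\mu\kappa-\sigma l,& a\le-\eta/\kappa.\end{cases} \tag{3.2}$$

Finally, set $\varphi(a)=\frac\beta2+(1-\frac\beta2)a$ and

$$\Phi(t)=\max_{-1\le a\le1}\,[a-t\,m(a)]_+\,[\varphi(a)]_+ . \tag{3.3}$$

This function of $t$ is continuous. It depends only on $\eta,\kappa,\mu,\sigma,l$ and $\beta$.

We begin with the implicit algorithm and its basic properties.

**Proposition 3.1.** *Let $t>0$.*

(i) *For $x,x'\in C$, we have $\langle G_tx-G_tx',x-x'\rangle\le\Phi(t)\|x-x'\|^2$.*

(ii) *If $\Phi(t)<1$, then (1.3) has exactly one solution $x_t$. The path $t\mapsto x_t$ is continuous on $\{t>0:\Phi(t)<1\}$.*

(iii) *If $\Phi(t)=1$, then $\operatorname{Fix}(W_t)$ is closed and convex. It is nonempty if $C$ is bounded.*

*Proof.* (i) Put $y=P_C(I-tB)x$ and $y'=P_C(I-tB)x'$. We may assume that $y\ne y'$. Set

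$$r=\|x-x'\|,\qquad e=\frac{x-x'}r,\qquad e'=\frac{y-y'}{\|y-y'\|},\qquad a=\cos\theta=\langle e,e'\rangle .$$

Write $(Fx-Fx')/r=se+u$ with $u\perp e$. The number $\zeta_1=s-i\|u\|$ satisfies $\operatorname{Re}\zeta_1\ge\eta$ and $|\zeta_1|\le\kappa$, and

$$\langle Fx-Fx',e'\rangle\ge r(s\cos\theta-\|u\|\sin\theta)=r\operatorname{Re}(e^{-i\theta}\zeta_1).$$

Also $\langle Vx-Vx',e'\rangle\le rl$. Taking $\zeta_2=le^{i\theta}$ in (3.2), we get $\langle Bx-Bx',e'\rangle\ge r\,m(a)$. Now (2.2) and Lemma 2.4 give, respectively,

$$\|y-y'\|\le r\,(a-t\,m(a)),\qquad \langle Uy-Uy',e\rangle\le\varphi(a)\|y-y'\|.$$

These two estimates prove (i).

(ii), (iii) By (2.1), $\operatorname{Fix}(W_t)$ is the solution set of the variational inequality for $I-G_t$ on $C$. This mapping is Lipschitzian. By (i), it is monotone if $\Phi(t)=1$ and strongly monotone if $\Phi(t)<1$. Thus Lemma 2.1 applies.

If $\Phi(s),\Phi(t)<1$, adding the variational inequalities for $x_s$ and $x_t$ yields

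$$(1-\Phi(s))\|x_s-x_t\|\le\|G_sx_t-G_tx_t\|\le(1+\beta)|s-t|\,\|Bx_t\|.$$

This proves continuity. □

For the converse, fix $\eta,\kappa,\mu,\sigma,l,\beta$. By a *model problem* we mean data satisfying the standing assumptions with these constants, such that:

- $C$ is bounded, $Q$ is a singleton, and $\Gamma\ne\emptyset$;
- $\|A\|=1$, so that $\gamma=\beta$;
- $F$ and $V$ are linear on $H_1$.

Dilating $C$ and $Q$ by $\rho>0$ gives another model problem, in which $W_t$ is replaced by $\rho W_t(\cdot/\rho)$.

Let $\mathbb T$ be the circle in $\mathbb C$ with center $1-\frac\beta2$ and radius $\frac\beta2$. The next lemma shows that the two projections onto $C$ can act as projections onto two unrelated sets.

**Lemma 3.2.** *Let $Y$ be a real Hilbert space, let $X=Y_{\mathbb C}\oplus\mathbb R$, and let $\Pi:X\to Y_{\mathbb C}$ be the coordinate projection. Let $K_1\subset X$ and $K_2\subset Y$ be nonempty, bounded, closed and convex. Let $\zeta\in\Sigma$ and $w\in\mathbb T$, and let $J\subset(0,\infty)$ be nonempty and compact.*

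*Then there are a model problem on $H_1=X\oplus\mathbb R^2$ and an affine isometry $j:Y\to H_1$ such that, for all $t\in J$, we have $W_t(C)\subset j(K_2)\subset C$ and*

$$W_t\,j(p)=j\Big(P_{K_2}\operatorname{Re}\big[w\,\Pi P_{K_1}((1-t\zeta)p,0)\big]\Big),\qquad p\in K_2. \tag{3.4}$$

*Proof.* Write $\zeta=\mu\zeta_1-\sigma\zeta_2$ as in the definition of $\Sigma$. Write $w=1-\frac\beta2-\frac\beta2\bar\nu^2$ with $|\nu|=1$. On $X$, define

$$F_0(z,h)=(\zeta_1z,\eta h),\qquad V_0(z,h)=(\zeta_2z,0),\qquad A_0(z,h)=\operatorname{Re}(\bar\nu z)\in Y.$$

Put $B_0=\mu F_0-\sigma V_0$ and $U_0=I-\beta A_0^*A_0$. Since $A_0^*p=(\nu p,0)$ and $(\operatorname{Re}\nu)\bar\nu=(1+\bar\nu^2)/2$, we have

$$\operatorname{Re}\Pi U_0(z,h)=\operatorname{Re}(wz). \tag{3.5}$$

Regard $Y$ as a subspace of $X$, and put $K_3=\{0\}$. For positive numbers $N$ and $M$ to be chosen, define three points of $\mathbb R^2$ by

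$$s^1=(0,M),\qquad s^2=s^1+N(2,1),\qquad s^3=s^1+N(4/\beta,8/\beta).$$

Let $C$ be the closed convex hull of $\bigcup_{k=1}^3K_k\times\{s^k\}$. Put $H_2=Y\oplus\mathbb R$ and

$$A(x,s)=(A_0x,s_1),\quad Q=\{(0,4N/\beta)\},\quad F(x,s)=(F_0x,\eta s),\quad V(x,s)=(V_0x,0).$$

Since $(0,s^3)\in\Gamma$, this is a model problem.

Let $\Delta\subset X$ be a closed ball containing $K_1,K_2,K_3$. Choose $c_0>0$ such that $\langle x'-y,y'-y\rangle\le c_0$ whenever $y,y'\in\Delta$ and

$$x'\in U_0(\Delta)\cup\bigcup_{t\in J}(I-tB_0)(\Delta).$$

The constant $c_0$ does not depend on $N$ or $M$.

For $y\in K_1$ we have $U(y,s^1)=(U_0y,\,s^2+N(2,-1))$. Moreover,

$$\langle N(2,-1),s^k-s^2\rangle=-3N^2,\qquad k=1,3.$$

Fix $N$ with $3N^2\ge c_0$. Testing (2.1) on each of the three sets $K_k\times\{s^k\}$ gives

$$P_CU(y,s^1)=(P_{K_2}U_0y,s^2),\qquad y\in K_1. \tag{3.6}$$

Next, let $(x,s)\in C$ and $t\in J$. Then $x\in\Delta$ and $(I-tB)(x,s)=((I-tB_0)x,(1-t\mu\eta)s)$. For $k=2,3$,

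$$\langle(1-t\mu\eta)s-s^1,s^k-s^1\rangle=(1-t\mu\eta)\langle s-s^1,s^k-s^1\rangle-t\mu\eta M\,(s^k-s^1)_2 .$$

The first term on the right is bounded independently of $M$. Also $(s^k-s^1)_2>0$ and $\min J>0$. For large $M$, the expression is therefore at most $-c_0$, uniformly in $s$ and $t$. Another application of (2.1) gives

$$P_C(I-tB)(x,s)=(P_{K_1}(I-tB_0)x,s^1). \tag{3.7}$$

With $j(p)=(p,s^2)$, the assertions follow from (3.5)–(3.7). □

Suppose that $\Phi(t)>0$. Choose $a=\cos\theta$ attaining the maximum in (3.3), and choose $\zeta\in\Sigma$ attaining the minimum in (3.2). Put $w_0=1-\frac\beta2+\frac\beta2e^{-i\theta}\in\mathbb T$. Then

$$\operatorname{Re}\big(e^{-i\theta}(1-t\zeta)\big)\cdot\operatorname{Re}(e^{i\theta}w_0)=\Phi(t). \tag{3.8}$$

For $\beta>4$, we also put $t_*=(1-4/\beta)^2/\zeta_0$.

**Theorem 3.3.** *Assume one of the following:*

(a) *$J=\{t\}$, where $t>0$ and $\Phi(t)>1$;*

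(b) *$\beta>4$, and $J$ is a compact subinterval of $(0,t_*)$.*

*Let $E$ be a real Hilbert space, and let $R:J\times\mathbb B\to\mathbb B$ be Lipschitzian. Then there are $\varepsilon\in(0,1)$, a model problem and an affine isometry $j:E\to H_1$ such that, for all $t\in J$, we have $W_t(C)\subset j(\mathbb B)\subset C$ and*

$$W_t\,j(\xi)=j\big((1-\varepsilon)\xi+\varepsilon R(t,\xi)\big),\qquad \xi\in\mathbb B. \tag{3.9}$$

*If $E$ is separable, so is $H_1$. If $\dim E=n$, then $\dim H_1=2n+5$.*

*Proof.* The proof has three steps.

**Step 1.** We find $\zeta\in\Sigma$, $w\in\mathbb T$, $\alpha\in(0,1)$ and a complex number $\omega$ of modulus one with two properties. The first is that $1-t\zeta=r(t)\omega$ with $r(t)>0$ on $J$. The second is that $c=\alpha\operatorname{Re}(\omega w)$ and $d=-\operatorname{Im}(\omega w)$ satisfy

$$\Big|\frac1{r(t)}-c\Big|<\sqrt{\alpha(1-\alpha)}\,|d|,\qquad t\in J. \tag{3.10}$$

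In case (a), take $\zeta$ and $w_0$ from (3.8). Then $1-t\zeta\ne0$, which determines $r(t)$ and $\omega$. For complex numbers $z_1,z_2$ we have
$$2\operatorname{Re}z_1\operatorname{Re}z_2\le|z_1z_2|+\operatorname{Re}(z_1z_2).$$
Hence $z=(1-t\zeta)w$ satisfies $|z|+\operatorname{Re}z>2$ for $w=w_0$, and therefore for all $w\in\mathbb T$ near $w_0$. At most two points of $\mathbb T$ make $z$ real, so we may choose $w$ with $z\notin\mathbb R$. Put $\alpha=1/|z|\in(0,1)$. Then

$$\alpha(1-\alpha)(\operatorname{Im}z)^2-(1-\alpha\operatorname{Re}z)^2=\alpha(|z|-\operatorname{Re}z)(|z|+\operatorname{Re}z-2)>0 .$$

Division by $r(t)^2$ gives (3.10).

In case (b), take $\zeta=\zeta_0$ and $\omega=1$. Put

$$k=\tfrac\beta2-1>1,\qquad a=\cos\theta=\tfrac{k+1}{2k}\in(\tfrac12,1),\qquad w=ke^{2i\theta},\qquad \alpha=a^2 .$$

Since $|w+k|=2ka=\beta/2$, we have $w\in\mathbb T$. Condition (3.10) becomes

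$$ka\cos3\theta<1/r(t)<ka^2 .$$

Here $ka^2=\beta^2/(8(\beta-2))$, so $0<t<t_*$ is equivalent to $1<1/r(t)<ka^2$. The remaining inequality follows from

$$ka\cos3\theta=ka^2(4a^2-3)\le ka^2(2a-1)=a^2<1 .$$

**Step 2.** We construct the mapping to which Lemma 2.5 will be applied. Let $Y=E\oplus\mathbb R$. For $L>0$, put

$$D=\{r(t)(\xi,L):t\in J,\ \xi\in\mathbb B\}\subset Y.$$

The pair $(t,\xi)$ is a Lipschitzian function of $p=r(t)(\xi,L)$. This is clear in case (a). In case (b), the last coordinate of $p$ determines $r(t)$, hence $t$, and then $\xi$. We may therefore define $g:D\to Y$ by

$$g(p)=\frac1d\Big((1-c\,r(t))\xi+\varepsilon\,(R(t,\xi)-\xi),\ 0\Big).$$

Let $p=r(\xi,L)$ and $p'=r'(\xi',L)$ belong to $D$. Then

$$(1-cr)\xi-(1-cr')\xi'=\Big(\frac1r-c\Big)(r\xi-r'\xi')+\frac{r'-r}{r}\,\xi' .$$

The norm of this vector is at most

$$\Big(\max_{J}\Big|\frac1{r(t)}-c\Big|+\frac1{L\min_Jr(t)}\Big)\|p-p'\|.$$

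By (3.10) and compactness of $J$, we can choose first $L$ large and then $\varepsilon\in(0,1)$ small so that the Lipschitz constant of $g$ is less than $\sqrt{\alpha(1-\alpha)}$.

**Step 3.** We assemble the problem. Lemma 2.5 supplies a set $K\subset Y\oplus Y\oplus\mathbb R$. Let $K_1$ be its image under the surjective linear isometry
$$(p,q,h)\mapsto(\omega(p+iq),h)\in Y_{\mathbb C}\oplus\mathbb R,$$
and let $K_2=\mathbb B\times\{L\}$. For $p=r(t)(\xi,L)$, we have $(1-t\zeta)(\xi,L)=\omega p$ and

$$\Pi P_{K_1}(\omega p,0)=\omega(\alpha p+ig(p)).$$

Consequently,

$$\operatorname{Re}\big[w\,\Pi P_{K_1}(\omega p,0)\big]=cp+d\,g(p)=\big((1-\varepsilon)\xi+\varepsilon R(t,\xi),\ c\,r(t)L\big).$$

The first component lies in $\mathbb B$, so $P_{K_2}$ only resets the last coordinate to $L$. Apply Lemma 3.2 and compose its isometry with $\xi\mapsto(\xi,L)$. This gives (3.9). The assertions about $H_1$ follow from $H_1=Y_{\mathbb C}\oplus\mathbb R^3$. □

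We can now classify the solution sets. We say that a subset $Z$ of a real Hilbert space *occurs at $t$* if $\operatorname{Fix}(W_t)$ is an affine isometric copy of $Z$ for some model problem.

**Theorem 3.4.** *Let $t>0$. The sets which occur at $t$ are exactly:*

(i) *the singletons, if $\Phi(t)<1$;*

(ii) *the nonempty bounded closed convex sets, if $\Phi(t)=1$;*

(iii) *the bounded closed sets, including the empty set, if $\Phi(t)>1$.*

*In case (iii), every nonempty compact subset of $\mathbb R^n$ occurs with $\dim H_1=2n+5$.*

*Proof.* Proposition 3.1 and continuity of $W_t$ show that no other sets occur. They also prove (i).

(ii) Let $Z\subset Y$ be nonempty, bounded, closed and convex. Take $\theta,\zeta,w_0$ from (3.8). Apply Lemma 3.2 with $w=w_0$, $K_2=Z$ and

$$K_1=\{(e^{i\theta}p,0):p\in Y,\ \|p\|\le\rho\}.$$

For large $\rho$ and all $p\in Z$,

$$\Pi P_{K_1}((1-t\zeta)p,0)=e^{i\theta}\operatorname{Re}\big(e^{-i\theta}(1-t\zeta)\big)\,p .$$

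By (3.4) and (3.8), $W_t$ is the identity on $j(Z)$. Since $W_t(C)\subset j(Z)$, we get $\operatorname{Fix}(W_t)=j(Z)$.

(iii) In Theorem 3.3(a), we have $\operatorname{Fix}(W_t)=j(\operatorname{Fix}(R))$. For the empty set, take $R=R_0$ from Lemma 2.2. For a nonempty bounded closed set $Z$, a dilation allows us to assume $Z\subset\mathbb B$. Choose $z_0\in Z$ and, following the familiar construction of fixed point sets (cf. [12]), put

$$R\xi=\xi+\tfrac12\operatorname{dist}(\xi,Z)(z_0-\xi).$$

This is a Lipschitzian self-mapping of $\mathbb B$, and $\operatorname{Fix}(R)=Z$. □

One problem suffices to exhibit the failure at all the bad values of $t$.

**Theorem 3.5.** *There is a model problem on a separable Hilbert space such that*

$$\inf_{x\in C}\|x-W_tx\|>0\quad\text{for every }t>0\text{ with }\Phi(t)>1 .$$

*For this problem, (1.3) has a solution if and only if $\Phi(t)\le1$.*

*Proof.* Fix $t$ with $\Phi(t)>1$, and apply Theorem 3.3(a) to $R_0$. There is $d_0>0$ such that $\|y-W_ty\|\ge d_0$ on $j(\mathbb B)$. Let $\Lambda$ be a Lipschitz constant of $W_t$. Since $W_t(C)\subset j(\mathbb B)$,

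$$d_0\le\|W_tx-W_tW_tx\|\le\Lambda\|x-W_tx\|,\qquad x\in C.$$

Moreover, $\|W_sx-W_tx\|\le(1+\beta)|s-t|\sup_{C}\|B(\cdot)\|$. Hence $\inf_{x\in C}\|x-W_sx\|>0$ for all $s$ in a neighborhood of $t$.

Countably many of these neighborhoods cover $\{t>0:\Phi(t)>1\}$. Enumerate the corresponding problems, and dilate the $n$-th so that its set $C_n$ lies in the ball of radius $2^{-n}$ about the origin. By consistency, its singleton $Q_n$ lies in the ball of the same radius.

Take the Hilbert direct sums of the spaces and operators, with $C=\prod_nC_n$ and $Q=\prod_nQ_n$. This is a model problem, and $W_t$ acts coordinatewise. Thus $\|x-W_tx\|$ is at least the displacement in any one coordinate, which proves the first assertion. The second follows from Proposition 3.1. □

For small $t$, the criterion reduces to a condition on $\beta$ alone.

**Corollary 3.6.**

(i) *If $\gamma\|A\|^2\le4$, then (1.3) defines a unique continuous path on $0<t<4\delta/(1+\delta)^2$. This interval contains $(0,\tau-\sigma l)$.*

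(ii) *For each $\beta>4$, there is a model problem for which (1.3) has no solution at any $t\in(0,t_*)$.*

(iii) *Let $\beta>4$ and $E=\ell^2$, and let $J$ be a compact subinterval of $(0,t_*)$. For every closed set $Z\subset J\times\mathbb B$, there are a model problem and an affine isometry $j$ with*

$$\operatorname{Fix}(W_t)=\{j(\xi):(t,\xi)\in Z\}\qquad\text{for all }t\in J.$$

*Proof.* (i) We have $m(a)\ge a-(1-\delta)$ and $\varphi(a)\le2-a$. With $r=1-t\in(0,1)$, the arithmetic-geometric mean inequality gives

$$\Phi(t)\le\max_{|a|\le1}\,[ra+t(1-\delta)]_+(2-a)\le\frac{(2r+t(1-\delta))^2}{4r}.$$

The last expression is less than $1$ exactly when $\sqrt r>(1-\delta)/(1+\delta)$, that is, when $t<4\delta/(1+\delta)^2$. Apply Proposition 3.1.

(ii) Take $a=\beta/(2(\beta-2))$ in (3.3) and use $m(a)\le\zeta_0a$. For $0<t<t_*$, this gives

$$\Phi(t)\ge(1-t\zeta_0)\frac{\beta^2}{8(\beta-2)}>1 .$$

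Apply Theorem 3.5.

(iii) Apply Theorem 3.3(b) to

$$R(t,\xi)=\xi+\min\{1,\operatorname{dist}((t,\xi),Z)\}\,(R_0\xi-\xi),$$

where the minimum is $1$ if $Z$ is empty. □

The choice $\eta=\kappa=\mu=1$ and $l=0$ gives the exact range of the minimum norm net. In this case every model problem has $F=I$ and $V=0$.

**Corollary 3.7.** *Put*

$$t_-=\Big[1-\frac4\beta\Big]_+^2,\qquad t_+=\begin{cases}(4/\beta-1)^2,&0<\beta\le4/3,\\ \beta/(\beta-1),&\beta\ge4/3.\end{cases}$$

*For $t>0$, equation (1.2) has exactly one solution in every consistent SFP with $\gamma\|A\|^2=\beta$ if and only if $t_-<t<t_+$. There is one such SFP, with $C$ bounded, for which (1.2) is solvable if and only if $t_-\le t\le t_+$.*

*Proof.* Here $m(a)=a$. For $t\le1$,

$$\Phi(t)=(1-t)\max_{0\le a\le1}a\varphi(a).$$

The maximum is $1$ if $\beta\le4$, and it is $\beta^2/(8(\beta-2))$ if $\beta\ge4$. For $t\ge1$,

$$\Phi(t)=(t-1)\max_{0\le a\le1}a\varphi(-a).$$

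This maximum is $\beta^2/(8(2-\beta))$ if $\beta\le4/3$, and it is $\beta-1$ if $\beta\ge4/3$. Now use Proposition 3.1 and Theorems 3.4 and 3.5. □

For $\gamma=1/\|A\|^2$, the range is $0<t<9$. The limiting gain $t_+-1=8=\sec^3(\pi/3)$ is the constant in the secant condition for a feedback loop with three components [14].

The threshold $4$ is caused by the inner projection, as the next result shows.

**Proposition 3.8.** *For every $\gamma>0$ and $0<t<\delta/\beta$, the equation $x=P_CU(I-tB)x$ has exactly one solution in $C$.*

*Proof.* Let $x,x'\in C$ and $r=\|x-x'\|>0$. Put $e=(x-x')/r$ and $b=e-t(Bx-Bx')/r$. Then $\langle b,e\rangle\le1-t\delta$ and

$$\|b\|-\langle b,e\rangle\le\tfrac12\|b-e\|^2\le2t^2 .$$

By Lemma 2.4,

$$\frac1r\langle U(I-tB)x-U(I-tB)x',e\rangle\le\langle b,e\rangle+\frac\beta2\big(\|b\|-\langle b,e\rangle\big)\le1-t\delta+\beta t^2<1 .$$

Thus $I-U(I-tB)$ is strongly monotone and Lipschitzian, and Lemma 2.1 applies. □

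**Remark 3.9.** (1) Boundedness cannot in general be omitted from Proposition 3.1(iii). For $C=\mathbb R$, $Q=\{1\}$, $A=I$ and $\gamma=t=2$, we have $\Phi(t)=1$, and (1.2) reads $x=x+2$.

(2) For bounded $C$ and $0<t\le1$, nonexistence requires a noncompact $A$. Indeed, if $A$ is compact, then $\nabla f$ maps bounded sets to relatively compact sets. Hence $W_t$ contracts the Kuratowski measure of noncompactness by the factor $1-t\delta$, and it has a fixed point by Darbo's theorem [7].

We turn to convergence and to the explicit algorithm

$$x_{n+1}=(1-\lambda)x_n+\lambda W_{\alpha_n}x_n,\qquad x_0\in C. \tag{3.11}$$

For $\lambda=1$, this is the explicit algorithm of [9]. The proof below uses a Lyapunov function of the type employed for the continuous gradient projection method [1, 4].

**Theorem 3.10.** *Assume that the SFP is consistent. Let $\gamma>0$ be arbitrary, and let $x^*$ be the unique solution of (1.4).*

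(i) *If $t_n>0$, $t_n\to0$ and $z_n\in\operatorname{Fix}(W_{t_n})$, then $z_n\to x^*$ strongly.*

(ii) *Let $0<\lambda\le1$ and $\lambda\gamma\|A\|^2<2$. If $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence (3.11) converges strongly to $x^*$.*

*Proof.* The point $x^*$ exists and is unique by Lemma 2.1. For both parts, fix $\lambda\in(0,1]$ with $\rho:=1-\lambda\beta/2>0$. Put

$$M=\frac{2\beta+1}\rho,\qquad \mathcal E(x)=\tfrac12\|x-x^*\|^2+Mf(x).$$

For $x\in C$ and $t\ge0$, write

$$y=P_C(x-tBx),\qquad v=W_tx,\qquad d=v-x,\qquad \varepsilon=t\|Bx\|.$$

Note that $\|y-x\|\le\varepsilon$ and $v=P_C(y-\nabla f(y))$.

**Step 1.** We estimate the change in $f$. Testing (2.1) for $v$ at $x$ gives $\langle\nabla f(y),d\rangle\le-\|d\|^2+\varepsilon\|d\|$. Since $\nabla f$ is $\beta$-Lipschitzian,

$$\begin{aligned}
f(x+\lambda d)-f(x)&\le\lambda\langle\nabla f(x),d\rangle+\tfrac12\beta\lambda^2\|d\|^2\\
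&\le-\lambda\rho\|d\|^2+\lambda(1+\beta)\varepsilon\|d\|\\
&\le-\frac{\lambda\rho}2\|d\|^2+\frac{\lambda(1+\beta)^2}{2\rho}\varepsilon^2 .
\end{aligned} \tag{3.12}$$

**Step 2.** We estimate the change in $\mathcal E$. Testing (2.1) for $v$ and for $y$ at $x^*$, and using Lemma 2.4, we obtain

$$\langle v-y,v-x^*\rangle\le-2f(y)+\sqrt{2\beta f(y)}\,\|v-y\|\le-f(y)+\tfrac\beta2\|v-y\|^2,$$

$$\langle y-x,y-x^*\rangle\le-t\langle Bx,x-x^*\rangle+\varepsilon^2 .$$

The sum of the two left-hand sides equals

$$\langle d,x-x^*\rangle+\|d\|^2-\langle y-x,d\rangle+\|y-x\|^2,$$

which is at least $\langle d,x-x^*\rangle$. Also $\|v-y\|^2\le2\|d\|^2+2\varepsilon^2$ and $f(x)\le2f(y)+\beta\varepsilon^2$. Therefore

$$\langle d,x-x^*\rangle\le-t\langle Bx,x-x^*\rangle-\tfrac12f(x)+\beta\|d\|^2+(1+\tfrac32\beta)\varepsilon^2 .$$

Expand $\frac12\|x+\lambda d-x^*\|^2$ and add $M$ times (3.12). By the choice of $M$, the total coefficient of $\|d\|^2$ is nonpositive. Hence, with a constant $c_1$ depending only on $\beta$ and $\lambda$,

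$$\mathcal E(x+\lambda d)\le\mathcal E(x)-\lambda t\langle Bx,x-x^*\rangle-\tfrac\lambda2f(x)+\lambda c_1t^2\|Bx\|^2 . \tag{3.13}$$

**Step 3.** We show that there are $t_0\in(0,1]$ and a function $\chi$, with $\chi(t)\to\chi(0)=0$ as $t\to0$, such that

$$\mathcal E(x+\lambda d)\le(1-\lambda\delta t)\,\mathcal E(x)+\lambda t\,\chi(t),\qquad x\in C,\ 0\le t\le t_0. \tag{3.14}$$

For $t=0$, this follows from (3.13). Choose $t_0$ with $8c_1t_0\le\delta/4$ and $\delta Mt_0\le1/4$. Insert into (3.13) the estimates

$$\langle Bx,x-x^*\rangle\ge\delta\|x-x^*\|^2+\langle Bx^*,x-x^*\rangle,\qquad \|Bx\|^2\le2\|Bx^*\|^2+8\|x-x^*\|^2 .$$

For $0<t\le t_0$, this gives (3.14) with

$$\chi(t)=2c_1t\|Bx^*\|^2+\sup_{u\in C}\Big\{-\langle Bx^*,u-x^*\rangle-\frac\delta4\|u-x^*\|^2-\frac{f(u)}{4t}\Big\}.$$

The supremum is finite and nonnegative. If it did not tend to zero, there would be $c>0$, $s_n\to0$ and $u_n\in C$ for which the expression in braces, with $t=s_n$ and $u=u_n$, is at least $c$. Then $\{u_n\}$ is bounded and $f(u_n)\to0$. Since $f$ is weakly lower semicontinuous, a weak cluster point $u$ of $\{u_n\}$ belongs to $\Gamma$. It satisfies $\langle Bx^*,u-x^*\rangle\le-c$, contrary to (1.4).

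**Step 4.** We conclude. If $x\in\operatorname{Fix}(W_t)$ and $0<t\le t_0$, then $d=0$, and (3.14) yields $\delta\mathcal E(x)\le\chi(t)$. This proves (i).

The sequence (3.11) stays in $C$, and for large $n$ we have

$$\mathcal E(x_{n+1})\le(1-\lambda\delta\alpha_n)\mathcal E(x_n)+\lambda\alpha_n\chi(\alpha_n).$$

Lemma 2.3 gives $\mathcal E(x_n)\to0$, which proves (ii). □

Part (ii) applies in particular to the problem of Corollary 3.6(ii), where the implicit net exists at no small $t$. With $F=I$, $\mu=1$ and $V=0$, inequality (1.4) says that $x^*=P_\Gamma0$, and we obtain the following special case.

**Corollary 3.11.** *Assume that the SFP is consistent, and let $\gamma>0$. Let $\lambda$ and $\{\alpha_n\}$ be as in Theorem 3.10(ii). For every $x_0\in C$, the sequence*

$$x_{n+1}=(1-\lambda)x_n+\lambda P_C[I-\gamma A^*(I-P_Q)A]P_C[(1-\alpha_n)x_n]$$

*converges strongly to the minimum norm solution of the SFP.*
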